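# Exact Smoothness Conditions for Indicator Functions of Nonlinear Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine all marginal distributions for which geometric moment contraction of a real time series implies the central limit theorem for the indicator of a given half-line. The criterion is the convergence of two series. If either diverges, there is a geometrically contracting time series with exactly the given marginal whose empirical process diverges in probability. For densities that are unbounded near at most one point and grow at most polynomially there, which includes all unimodal densities, I also determine when geometric moment contraction implies stochastic equicontinuity over half-lines.

## 1. Introduction

Contraction properties of a time series do not pass automatically to discontinuous functions of it. Hagemann (2014, Proposition 1) transfers them to indicators by assuming a Lipschitz continuous distribution function, and obtains stochastic equicontinuity without mixing conditions. Less smoothness is known to suffice for the empirical distribution function. Wu and Shao (2004) allow a modulus of continuity of order $\log^{-s}(1/x)$ with $s>5/2$ for iterated random functions. The method of Dehling, Durieu, and Volný (2009), as developed by Dehling and Durieu (2011) and Durieu and Tusche (2014), reaches $s>1$ under geometrically decaying dependence. These conditions are sufficient, but they do not say for which distributions the conclusion can fail.

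This paper gives conditions that are necessary as well, separately for each marginal distribution. I consider real time series
$$X_i=\xi(\varepsilon_i,\varepsilon_{i-1},\dots)\tag{1.1}$$
with iid innovations $\varepsilon_i$ and measurable $\xi$. Let $X_n'$ be $X_n$ with $\varepsilon_0,\varepsilon_{-1},\dots$ replaced by independent copies. The series has the geometric moment contraction (GMC) property if $\|X_n-X_n'\|_q=O(\beta^n)$ for some $q>0$ and $\beta\in(0,1)$. Theorem 1 treats one threshold and an arbitrary marginal. Theorem 2 treats all thresholds simultaneously, for densities with at most one singularity, of at most polynomial growth. For a symmetric unimodal density centered at zero, both criteria reduce to $\mathbb E\sqrt{\log^+(1/|X_0|)}<\infty$. In general they depend on how the mass is divided between the two sides of the threshold, and no bound on the modulus of continuity is equivalent to them.

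Throughout, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, $\mu$ is the law of $X_0$, and $F$ is its distribution function. I write $\log^+x=\max\{\log x,0\}$ and $\Lambda(x)=\sqrt{1+\log^+x}$. The symbol $\asymp$ means equality up to constant factors.

## 2. Indicator Functions of Nonlinear Time Series

Write $\nu_nf=n^{-1/2}\sum_{i=1}^n(f(X_i)-\mathbb Ef(X_0))$, $\rho(f)=\|f(X_0)\|_2$, and $f_\theta(x)=1\{x\le\theta\}$. Stochastic equicontinuity over half-lines means
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P\Bigl(\sup_{\rho(f_\theta-f_{\theta'})<\delta}|\nu_n(f_\theta-f_{\theta'})|>\eta\Bigr)=0\quad\text{for all }\eta>0.\tag{2.1}$$
Here are three situations in which Lipschitz continuity of $F$ is restrictive.

**Example 1** (Signs). If $\mu$ is continuous and symmetric about zero, the sign statistic $n^{-1/2}\sum_{i\le n}\operatorname{sign}(X_i)$ equals $-2\nu_nf_0$. For independent data its distribution does not depend on $\mu$, however sharp the peak of $\mu$ at zero.

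**Example 2** (Regression indicators and ties). Hagemann's proposition concerns $1\{U_i\le V_i^\top\lambda\}$, where $(U_i,V_i^\top)$ has the GMC property. For fixed $\lambda$ this is $f_0(X_i)$, and $X_i=U_i-V_i^\top\lambda$ has the GMC property too. Censoring indicators are a special case. Ties put an atom at the threshold.

**Example 3** (Durations). A positive variable may have a decreasing density that is unbounded at zero. Kolmogorov–Smirnov statistics then involve thresholds at which $F$ is arbitrarily steep.

By translation, I may take the point of interest to be zero. For integers $k\ge1$, define
$$L_k=\mu[-e^{-k},0],\qquad R_k=\mu(0,e^{-k}],\qquad m_k=\min\{L_k,R_k\},\qquad M_k=\max\{L_k,R_k\}.$$

**Assumption 1.** *With terms for which $m_k=0$ read as zero,*
$$\text{(i)}\quad\sum_{k\ge1}L_kR_k<\infty\qquad\text{and}\qquad\text{(ii)}\quad\sum_{k\ge1}\frac{m_k}{\sqrt k}\,\Lambda\Bigl(\frac{M_k}{m_k}\Bigr)<\infty.$$

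*Remarks.* (i) The first condition says that the two sides of $\mu$ have finite mutual logarithmic energy, $\iint_{x\le0<y}\log^+\frac1{y-x}\,\mu(dx)\mu(dy)<\infty$. In the second, $m_k\Lambda(M_k/m_k)$ is comparable to $L_k+R_k$ times the Gaussian isoperimetric function at $L_k/(L_k+R_k)$.

(ii) Neither condition implies the other. Only the first holds if $L_k\asymp R_k\asymp k^{-1/2}/\log k$. Only the second holds if $L_k\asymp k^{-3/4}$ and $R_k\asymp k^{-1/4}$.

**Theorem 1.** *Let $\mu$ be any probability measure on $\mathbb R$.*

*(a) If Assumption 1 holds, then for every GMC series (1.1) with marginal $\mu$, $\nu_nf_0$ converges in distribution to a centered, possibly degenerate, normal law.*

*(b) If Assumption 1 fails, there is a series (1.1) with marginal $\mu$ such that $|X_n-X_n'|\le2e^{-n}$ for all $n\ge1$ and $|\nu_nf_0|\to\infty$ in probability.*

*Remark.* The closest general result is the central limit theorem of Maxwell and Woodroofe (2000). Combined with a coupling bound on conditional distribution functions of the kind used by Dedecker and Prieur (2007), it gives (a) when $\sum_k\sqrt{L_kR_k/k}<\infty$. This agrees with Assumption 1 if $L_k\asymp R_k$, so in that case the new part is (b). In general it is strictly stronger, as $L_k\asymp k^{-3/4}\log^{-2}k$ and $R_k\asymp k^{-1/4}$ show. Peligrad and Utev (2005) prove that the Maxwell–Woodroofe condition is optimal in a certain sense among stationary sequences. Part (b) differs in that both the marginal and geometric contraction are prescribed.

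Uniformity in $\theta$ brings in a third series. It has the form of the Chibisov–O'Reilly test for weighted empirical processes (O'Reilly, 1974).

**Theorem 2.** *Suppose $\mu$ has a density bounded by a multiple of $1+|x|^{-\tau}$ for some $\tau\ge1$. Then (2.1) holds for every GMC series (1.1) with marginal $\mu$ if and only if Assumption 1(ii) holds and*
$$\sum_{k\ge1}\frac1k\exp\Bigl(-\frac{\epsilon}{kM_k^2}\Bigr)<\infty\quad\text{for all }\epsilon>0.\tag{2.2}$$
*If either condition fails, then (2.1) fails for a series with marginal $\mu$ and $|X_n-X_n'|\le2e^{-n}$ for all $n\ge 1$.*

*Remark.* A unimodal density with mode zero is at most $1/|x|$, so the theorem applies to it. I do not characterize (2.1) for arbitrary marginals. The conclusion is equicontinuity in probability, rather than the moment form in Hagemann's Theorem 1.

All counterexamples come from the following device. It allows the distant past to act only close to the threshold.

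**Proposition 1.** *Let $(\zeta_i)$ be iid, and let $\mu_i$ be a random probability measure that is a fixed measurable function of $(\zeta_i,\zeta_{i-1},\dots)$, with $\mathbb E\mu_i=\mu$. Suppose that for each $n\ge1$ the restriction of $\mu_i$ to $\{|x|>e^{-n}\}$ depends only on $\zeta_i,\dots,\zeta_{i-n+1}$. Let $X_i$ be the $\omega_i$-quantile of $\mu_i$, where the $\omega_i$ are iid uniform on $(0,1)$ and independent of $(\zeta_i)$. Then $(X_i)$ has the form (1.1), has marginal $\mu$, and satisfies $|X_n-X_n'|\le2e^{-n}$ for all $n\ge1$.*

I now return to the examples.

**Example 4** (Signs, continued). Here $L_k=R_k$. Assumption 1(ii) becomes $\sum_kM_k/\sqrt k<\infty$, which is equivalent to
$$\mathbb E\sqrt{\log^+(1/|X_0|)}<\infty.$$
It makes $2^{r/2}M_{2^r}$ summable in $r$, and so implies both Assumption 1(i) and (2.2). This one moment therefore decides whether GMC guarantees asymptotic normality of the sign statistic. For unimodal densities it also decides whether GMC guarantees (2.1). If $\mu[-x,x]\asymp\log^{-s}(1/x)$, the condition is $s>1/2$.

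**Example 5** (Regression indicators and ties, continued). For fixed $\lambda$, Theorem 1(a) needs only the unconditional law of $U_0-V_0^\top\lambda$. If $L_k\asymp k^{-s}$ and $R_k\asymp k^{-t}$, Assumption 1 holds exactly when $s+t>1$. Thus smoothness on one side compensates for roughness on the other. With an atom at zero, the assumption is equivalent to $\int_{(0,1)}\log(1/x)\,\mu(dx)<\infty$.

**Example 6** (Durations, continued). Here $m_k=0$, and the density is locally bounded away from zero. By Theorem 1, every $\nu_nf_\theta$ is asymptotically normal under GMC. Stochastic equicontinuity can nevertheless fail. If
$$F(x)\asymp\bigl(\log\tfrac1x\bigr)^{-1/2}\bigl(\log\log\log\tfrac1x\bigr)^{-t}\qquad(x\downarrow0),$$
then (2.2) holds, and GMC implies (2.1), exactly when $t>1/2$. By Example 4, GMC does not imply (2.1) for a symmetric unimodal law with $M_k\asymp k^{-1/2}/\log k$. That law has a smaller modulus of continuity than all of these.

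## References

Berkes, I., S. Hörmann, and J. Schauer (2009). Asymptotic results for the empirical process of stationary sequences. *Stochastic Processes and their Applications 119*, 1298–1324.

Dedecker, J. and C. Prieur (2007). An empirical central limit theorem for dependent sequences. *Stochastic Processes and their Applications 117*, 121–142.

Dehling, H. and O. Durieu (2011). Empirical processes of multidimensional systems with multiple mixing properties. *Stochastic Processes and their Applications 121*, 1076–1096.

Dehling, H., O. Durieu, and D. Volný (2009). New techniques for empirical processes of dependent data. *Stochastic Processes and their Applications 119*, 3699–3718.

Doukhan, P., P. Massart, and E. Rio (1994). The functional central limit theorem for strongly mixing processes. *Annales de l'Institut Henri Poincaré B 30*, 63–82.

Durieu, O. and M. Tusche (2014). An empirical process central limit theorem for multidimensional dependent data. *Journal of Theoretical Probability 27*, 249–277.

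Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Mathematics Doklady 10*, 1174–1176.

Hagemann, A. (2014). Stochastic equicontinuity in nonlinear time series models. *Econometrics Journal 17*, 188–196. arXiv:1206.2385.

Maxwell, M. and M. Woodroofe (2000). Central limit theorems for additive functionals of Markov chains. *Annals of Probability 28*, 713–724.

Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 35*, 299–314.

O'Reilly, N. E. (1974). On the weak convergence of empirical processes in sup-norm metrics. *Annals of Probability 2*, 642–651.

Peligrad, M. and S. Utev (2005). A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability 33*, 798–815.

Pollard, D. (1984). *Convergence of Stochastic Processes*. Springer.

Pollard, D. (1990). *Empirical Processes: Theory and Applications*. Institute of Mathematical Statistics.

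Wu, W. B. and X. Shao (2004). Limit theorems for iterated random functions. *Journal of Applied Probability 41*, 425–436.

## Appendix

## A. Proofs

Constants $C$ may change between occurrences. They may depend on $\mu$ and the time series, but not on $n$ or on running indices. For $j\ge0$, let
$$k_j=\#\{k\ge1:m_k>2^{-j}\},$$
which is finite because $R_k\to0$. Summing over $j$ first gives
$$\sum_j2^{-j}\sum_{k\le k_j}M_k\asymp\sum_kL_kR_k,\qquad\sum_j2^{-j}\sum_{k\le k_j}\frac{\Lambda(2^jM_k)}{\sqrt k}\asymp\sum_k\frac{m_k}{\sqrt k}\Lambda\Bigl(\frac{M_k}{m_k}\Bigr).\tag{A.1}$$
In particular, Assumption 1(ii) implies $\sum_j2^{-j}\sqrt{k_j}<\infty$.

One of the intervals $[-e^{-k_j-1},0]$ and $(0,e^{-k_j-1}]$ has mass at most $2^{-j}$. Call it $S_j$. Let $\phi_j$ be the continuous function that equals $f_0$ outside $\frac12S_j=\{x/2:x\in S_j\}$ and is linear on $\frac12S_j$. Its Lipschitz constant is $2e^{k_j+1}$.

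***Proof of Theorem 1.*** (a) By Lemma 1 below, $\limsup_n\mathbb E|\nu_n(f_0-\phi_u)|\to0$ as $u\to\infty$. By Lemma 2 with $I=\mathbb R$ and $\ell=K$, each $\nu_n\phi_u$ can be approximated in $L^2$, uniformly in $n$, by normalized sums of bounded, finitely dependent stationary sequences. Those sums have centered normal limits. As the approximations improve, the limits form a Cauchy sequence in the $L^1$ Wasserstein metric. Its limit is centered normal and is the limit law of $\nu_nf_0$.

(b) I use Proposition 1. Given $(\zeta_i)$, the $X_i$ are independent. Hence $\nu_nf_0=T_n+O_p(1)$, where
$$T_n=n^{-1/2}\sum_{i=1}^n\bigl(\mu_i(-\infty,0]-F(0)\bigr).$$
For any $s,x>0$, I will perturb $\zeta_1,\dots,\zeta_n$ so that the law of $(\zeta_i)$ changes by at most $s$ in total variation, while the perturbed statistic satisfies $\mathbb P(\tilde T_n-T_n>2x)\to1$. Then
$$\mathbb P(T_n\ge-x)\le\mathbb P(\tilde T_n>x)+o(1)\le\mathbb P(T_n>x)+s+o(1),$$
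which proves $|T_n|\to\infty$ in probability. Both constructions also work with left and right exchanged and $-T_n$ in place of $T_n$.

Let $\pi_v^\pm$ be the law of $F^{-1}(F(0)\pm W)$, where $W$ is uniform on $(v/2,v)$ and $v$ is at most the mass of the corresponding side of zero. If $v\le L_k$, then $\pi_v^-$ lives on $[-e^{-k},0]$. If $v\le R_k$, then $\pi_v^+$ lives on $(0,e^{-k}]$. Summing over both signs and all admissible powers of two gives
$$\sum_{\pm}\sum_v\frac v2\,\pi_v^\pm\le\mu.\tag{A.2}$$

*Case 1: Assumption 1(ii) fails.* Suppose the terms with $L_k\le R_k$ have infinite sum. For $l\ge0$, put
$$\Theta_l=16^{2^l-1},\qquad k_{j,l}=\#\{k\ge1:L_k>2^{-j},\ R_k>2^{-j}\Theta_l\},\qquad d_{j,l}=k_{j,l}-k_{j,l+1}.$$
If $0<L_k\le R_k$, choose $j,l$ with $2^{-j}<L_k\le2^{1-j}$ and $\Theta_l\le R_k/L_k<\Theta_{l+1}$. Then $k\le k_{j,l}$ and $L_k\Lambda(R_k/L_k)\le C2^{-j+l/2}$. Thus $\sum_{j,l}2^{-j+l/2}\sqrt{k_{j,l}}=\infty$. Since $\sqrt{k_{j,l}}\le\sum_{l'\ge l}\sqrt{d_{j,l'}}$, it follows that
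$$\sum_{j,l}2^{-j+l/2}\sqrt{d_{j,l}}=\infty.\tag{A.3}$$

Let the $\zeta_i$ be standard normal, and define $z_l$ by $\mathbb P(\zeta_0>z_l)=p_l:=2^{-2^l}$. For each $(j,l)$ with $d_{j,l}>0$, introduce a test that is passed at time $i$ if
$$d_{j,l}^{-1/2}\sum_{k_{j,l+1}\le k<k_{j,l}}\zeta_{i-k}>z_l.$$
For fixed $i$ and $j$ there are finitely many tests, and they are independent. Discard indices $j$ without tests. Let $\Pi_j$ be the probability of passing all tests with index $j$, and put $w_j=2^{-j-4}/\Pi_j$.

At time $i$, run the tests with index $j$ in decreasing order of $l$, so that recent variables are examined first. If $(j,l)$ is the first failure, distribute mass $w_j$ according to $\pi^+_v$ with $v=2^{-j}\Theta_l$. If no test fails, distribute it according to $\pi^-_{2^{-j}}$.

The expected mass sent to $\pi^-_{2^{-j}}$ is $2^{-j-4}$. The expected mass stopped at $(j,l)$ is at most
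$$2^{-j-4}\prod_{l'\le l}p_{l'}^{-1}\le2\cdot4^{-2^l}\cdot\frac v2.$$
Because $\sum_l2\cdot4^{-2^l}<1$, (A.2) shows that the mean of the distributed measure is at most $\mu$. Add the deterministic remainder to obtain a probability measure $\mu_i$ with mean $\mu$.

Tests with $k_{j,l}\le n$ use only $\zeta_i,\dots,\zeta_{i-n+1}$. Mass that reaches a test with $k_{j,l}>n$ ends in $[-e^{-n},e^{-n}]$, whatever happens afterward. Hence Proposition 1 applies.

Now add $s/\sqrt n$ to each of $\zeta_1,\dots,\zeta_n$. The total variation distance is at most $s$, and no passed test becomes a failure. Fix $j$. For $k_{j,0}\le i\le n$, mass $w_j$ moves from the right to the left with probability
$$(1+o(1))\frac s{\sqrt n}\,\Pi_j\sum_l\sqrt{d_{j,l}}\;\frac{e^{-z_l^2/2}}{\sqrt{2\pi}\,p_l}.$$
The last fraction is at least $2^{l/2}/C$. By finite dependence, the number of moves has variance $O(\sqrt n)$. The contribution of $j$ to $\tilde T_n-T_n$ therefore converges in probability to at least $C^{-1}s\sum_l2^{-j+l/2}\sqrt{d_{j,l}}$. All contributions are nonnegative, so (A.3) gives $\tilde T_n-T_n\to\infty$ in probability.

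*Case 2: Assumption 1(ii) holds and 1(i) fails.* This construction uses rare long excursions, a familiar source of counterexamples (see Doukhan, Massart, and Rio, 1994). Suppose $\sum_km_kR_k=\infty$. Put
$$Q_j=\sum_{k\le k_j}R_k,\qquad\mathcal J=\{j:Q_j\ge\sqrt{k_j}\ge1\},\qquad\lambda_j=2^{-j}/Q_j\quad(j\in\mathcal J).$$
Since $\sum_j2^{-j}Q_j=\infty$ and $\sum_j2^{-j}\sqrt{k_j}<\infty$,
$$\sum_{j\in\mathcal J}\lambda_jQ_j^2=\infty\qquad\text{and}\qquad\sum_{j\in\mathcal J}\lambda_jk_j<\infty.\tag{A.4}$$
Let $\zeta_t$ record independent Poisson$(\lambda_j)$ numbers of shocks of each type $j\in\mathcal J$. A shock of type $j$ at time $t$ is alive at times $t,\dots,t+k_j-1$, with ages $1,\dots,k_j$. Let $\kappa_i$ be the smallest age of a shock alive at time $i$, or $\infty$ if there is none. By (A.4), $p:=\mathbb P(\kappa_i=\infty)>0$.

Let $j(k)$ be the least $j$ with $k_j\ge k$. Define $\Delta_\infty=0$ and
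$$\Delta_k=\tfrac14\bigl(R_k\pi^-_{2^{-j(k)}}-\mu|_{(0,e^{-k}]}\bigr),\qquad\mu_i=\mu+\Delta_{\kappa_i}-\mathbb E\Delta_{\kappa_i}.$$
On $(0,\infty)$ we have $\mu_i\ge\frac34\mu$. Moreover, $\mathbb P(\kappa_i=k)\le2^{1-j(k)}/Q_{j(k)}$, so the coefficient of $\pi^-_{2^{-j}}$ in $\mathbb E\Delta_{\kappa_i}$ is at most $2^{-j-1}$. By (A.2), $\mu_i$ is a probability measure. The event $\{\kappa_i=k\}$ depends only on $\zeta_i,\dots,\zeta_{i-k+1}$, and $\Delta_k$ lives on $[-e^{-k},e^{-k}]$. Hence Proposition 1 applies.

Up to centering, $4\sqrt n\,T_n$ equals $\sum_{i\le n:\kappa_i<\infty}R_{\kappa_i}$. Adding shocks cannot decrease this sum. Take a finite $\mathcal J_0\subset\mathcal J$ and let $S^2=\sum_{\mathcal J_0}\lambda_jQ_j^2$. At times $1,\dots,n$, add independent Poisson numbers of shocks of types $j\in\mathcal J_0$, with means $s\lambda_jQ_j/(S\sqrt n)$. The Kullback–Leibler divergence is at most $s^2$, so the total variation distance is at most $s$.

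The expected number of new shocks whose lives overlap another new shock or extend past $n$ is bounded. Writing $(t,j)$ for the time and type of a new shock, we get
$$4\sqrt n\,(\tilde T_n-T_n)\ge\sum_{(t,j)}\sum_{k\le k_j}R_k1\{\kappa_{t+k-1}=\infty\}-O_p(1).$$
Given the old shocks, the double sum has variance $O(\sqrt n)$. By the ergodic theorem, its conditional mean is $\sqrt n\,(psS+o_p(1))$. Thus $\tilde T_n-T_n\ge psS/4-o_p(1)$. By (A.4), $S$ can be arbitrarily large. ∎

**Lemma 1.** *Under GMC and Assumption 1,*
$$\lim_{u\to\infty}\limsup_{n\to\infty}\mathbb E\sup_{j\ge u}|\nu_n(f_0-\phi_j)|=0.$$

The proof needs a finite-memory approximation and a martingale inequality. For the first I use copies of the kind considered by Berkes, Hörmann, and Schauer (2009). Enlarge each innovation $\varepsilon_i$ by its own independent sequence of copies of $\varepsilon_0$. Let $X_i^{(K)}$ be $X_i$ with $\varepsilon_{i-K},\varepsilon_{i-K-1},\dots$ replaced by that sequence. Then $X_i^{(K)}$ has law $\mu$. By GMC and Markov's inequality, there is a $c>0$ with
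$$\mathbb P\bigl(|X_i-X_i^{(K)}|>e^{-cK}\bigr)\le Ce^{-cK}\qquad(K\ge1).\tag{A.5}$$
Let $\mathbb E_i$ denote conditional expectation given the enlarged innovations up to time $i$. A sequence $W_i$ has *memory $K$* if it is a fixed function of the enlarged innovations at times $i-K+1,\dots,i$. For any stationary sequence, write $\nu_nW=n^{-1/2}\sum_{i=1}^n(W_i-\mathbb EW_0)$.

**Lemma 2.** *Assume GMC. Let $I$ be an interval, $I^k$ its closed $2e^{-ck}$-neighborhood, and $1\le\ell\le K$. There are indicators $\chi_i\le1\{X_i^{(K)}\in I\}$ with memory $K$ such that*
$$\mathbb E_0\chi_k\le\mu(I^k)+e^{-ck/2}\qquad(\ell\le k<K).$$
*If $|g|\le1$, $g$ vanishes outside $I$, and $\mathbb E|g(X_0)-g(X_0^{(k)})|\le He^{-ck}$ for all $k\ge1$, then*
$$\sup_n\bigl\|\nu_n\bigl(g(X)-g(X^{(K)})\chi\bigr)\bigr\|_2^2\le CK\bigl(He^{-cK}+e^{-c\ell/2}\bigr).$$

***Proof of Lemma 2.*** Put $N_k=\mathbb E_{-k}1\{X_0^{(K)}\in I\}$. The variable $X_0^{(k)}$ is independent of the innovations up to time $-k$. Comparing it with $X_0^{(K)}$ through (A.5) gives $\mathbb E(N_k-\mu(I^k))^+\le Ce^{-ck}$ for $1\le k<K$.

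Let $\chi_0$ indicate the event that $X_0^{(K)}\in I$ and $N_k\le\mu(I^k)+e^{-ck/2}$ for all $\ell\le k<K$. Define $\chi_i$ by shifting. The first assertion follows. By Markov's inequality, $\chi_0$ differs from $1\{X_0^{(K)}\in I\}$ with probability at most $Ce^{-c\ell/2}$.

Let $W_i=g(X_i)-g(X_i^{(K)})\chi_i$. For $0\le k<K$,
$$|\operatorname{Cov}(W_0,W_k)|\le4\mathbb E|W_0|\le C(He^{-cK}+e^{-c\ell/2}).$$
For $k\ge K$, replacing $g(X_k)$ by $g(X_k^{(k)})$ makes $W_k$ independent of $W_0$. Hence $|\operatorname{Cov}(W_0,W_k)|\le4He^{-ck}$. Sum over $k$. ∎

The next lemma is the main step. It concerns the martingale differences in Gordin's (1969) decomposition. The triangle inequality would bound the standard deviation of their sum by a multiple of $\sum b_j$, with $b_j$ as defined below. The lemma replaces this by the two quantities that correspond to Assumption 1.

**Lemma 3.** *Let $K_1\le K_2\le\cdots$ be powers of two, and let $A_{j,0}\ge\dots\ge A_{j,K_j-1}\ge2^{-j}$ be constants. Let $(Y_{j,i})_i$ be nonnegative with memory $K_j$. Suppose $\mathbb EY_{j,0}\le2^{-j}$ and $\mathbb E_0Y_{j,k}\le A_{j,k}$ for $0\le k<K_j$. With sums over $0\le k<K_j$, put*
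$$D_{j,i}=\sum_k(\mathbb E_i-\mathbb E_{i-1})Y_{j,i+k},\qquad P_j=\sum_kA_{j,k},\qquad b_j^2=2^{-j}P_j,\qquad\gamma_j=2^{-j}\sum_k\frac{\Lambda(2^jA_{j,k})}{\sqrt{k+1}}.$$
*For $u\le v$, let $s=\sum_{j=u}^v\gamma_j+(\sum_{j=u}^vb_j^2)^{1/2}$. Then, for an absolute constant $C$,*
$$\mathbb E\Bigl(n^{-1/2}\sum_{i=1}^n\sum_{j=u}^vD_{j,i}\Bigr)^4\le Cs^4+\frac{Cs^2}n\Bigl(s\sqrt{K_v}+\sum_{j=u}^vP_j\Bigr)^2.$$

***Proof of Lemma 3.*** For $u\le j\le v$, define
$$Z_{j,i}=\sum_{j'=u}^jD_{j',i},\qquad\sigma=\max_{u\le j\le v}\|Z_{j,0}\|_2,\qquad B_j=\sigma\sqrt{K_j}+5\sum_{j'=u}^jP_{j'}.$$
Read $Z_j,D_j,B_j,b_j$ as zero for $j<u$. The sequence $Z_j$ has memory $K_j$, and $|Z_{j,i}|\le B_j$. Note also that $2^{-j}\sqrt{K_j}\le\gamma_j$.

*Step 1: conditional variances.* Let $\Psi_{j,i}=\sum_{k=1}^{K_j}\mathbb E_iZ_{j,i+k}^2$. I claim that
$$\mathbb E_{i-1}(Z_{j,i}^2+\Psi_{j,i})\le\sigma^2+\Psi_{j,i-1},\qquad0\le\Psi_{j,i}\le B_j^2.\tag{A.6}$$
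The first inequality follows from finite memory. For the second, observe that
$$\sum_{k=1}^{K_j}D_{j,k}=(\mathbb E_{K_j}-\mathbb E_0)\sum_{t=1}^{2K_j}Y_{j,t},\qquad\mathbb E_t\sum_{k=0}^{2K_j}Y_{j,t+k}\le3P_j.$$
Expand the square of $\sum_tY_{j,t}$ and condition on the earlier index. This gives $\sum_{k=1}^{K_j}\mathbb E_0D_{j,k}^2\le18P_j^2$, which settles $j=u$. For $j>u$, the conditional Minkowski inequality gives
$$\Psi_{j,0}^{1/2}\le\bigl(\Psi_{j-1,0}+(K_j-K_{j-1})\sigma^2\bigr)^{1/2}+5P_j,$$
and induction proves (A.6).

By Burkholder's inequality and (A.6),
$$\mathbb E\Bigl(\sum_{i\le n}Z_{v,i}\Bigr)^4\le C\,\mathbb E\Bigl(\sum_{i\le n}Z_{v,i}^2\Bigr)^2\le C(n^2\sigma^4+n\sigma^2B_v^2).$$
It remains to show that $\sigma\le Cs$.

*Step 2: two localized bounds.* Fix $j$ and $0\le p<q\le K_j$. Write $L=2^{-j}$ and
$$V_i=\sum_{p\le k<q}\mathbb E_iY_{j,i+k},\qquad\bar V_i=\mathbb E_{i-1}V_i,\qquad V_i^*=\max\{V_i,\bar V_i\}.$$
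Then $\mathbb EV_i\le qL$. The difference $\bar V_i-V_{i-1}$ telescopes to $\mathbb E_{i-1}(Y_{j,i+q-1}-Y_{j,i+p-1})$, so $\mathbb E|\bar V_i-V_{i-1}|\le2L$. I claim that for $y>0$ and $j'\le v$,
$$\mathbb E\bigl[(V_i-\bar V_i)^2;V_i^*\le y\bigr]\le4yL,\tag{A.7}$$
$$\mathbb E\bigl[Z_{j',i}^2;V_i^*>y\bigr]\le\sigma^2\,\mathbb P(V_i>y/4)+20B_{j'}^2L/y.\tag{A.8}$$

For (A.7), let $\Phi(x)=x^2$ on $[0,y]$ and $\Phi(x)=2xy-y^2$ beyond. This function is convex and $2y$-Lipschitz. By convexity, the left side of (A.7) is at most $\mathbb E\Phi(V_i)-\mathbb E\Phi(\bar V_i)$. By stationarity this equals $\mathbb E\Phi(V_{i-1})-\mathbb E\Phi(\bar V_i)\le4yL$.

For (A.8), I adapt Doob's upcrossing argument. Let $J_i=1$ if there is a $t\le i$ with $V_t\ge y/2$ and $V_t,\dots,V_i>y/4$. Otherwise let $J_i=0$. A switch from 0 to 1 at time $i$ requires $V_i\ge y/2$, and a switch from 1 to 0 requires $V_i\le y/4$. With $\lambda=\mathbb P(J_{i-1}=0,J_i=1)$, stationarity gives
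$$\lambda y/4\le\mathbb E(J_i-J_{i-1})(V_i-y/4)=\mathbb EJ_{i-1}(V_{i-1}-\bar V_i)\le2L.$$
By (A.6) and stationarity,
$$\mathbb EZ_{j',i}^2J_{i-1}\le\sigma^2\,\mathbb EJ_i+\mathbb E\Psi_{j',i}(J_i-J_{i-1})\le\sigma^2\,\mathbb P(V_i>y/4)+8B_{j'}^2L/y.$$
If $V_i^*>y$ and $J_{i-1}=0$, then either $J$ switches on at time $i$ or $\bar V_i-V_{i-1}>y/2$. This has probability at most $12L/y$, which proves (A.8).

Taking $p=0$, $q=K_j$, and $y=P_j$ in (A.7) also gives $\|D_{j,0}\|_2\le2b_j$.

*Step 3: cross terms.* Fix $j$ and put $T(k)=\sum_{k\le k'<K_j}A_{j,k'}$ and $y_h=2^{-h}P_j$. For $l\ge0$, let $q_l$ be the least element of $\{0,1,2,4,\dots,K_j\}$ with $T(q_l)\le y_l$. The nonempty intervals $[q_l,q_{l+1})$ partition $[0,K_j)$. They split $D_{j,0}$ into pieces $V_0-\bar V_0$ as in Step 2.

Consider the piece with index $l$, and let $q=q_{l+1}$. Minimality of $q$ gives
$$V_0^*\le y_l\le2T(\lfloor q/2\rfloor)\le2K_jA_{j,\lfloor q/2\rfloor}.\tag{A.9}$$
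Let $h^*$ be the least $h\ge l$ with $y_h\le qL$. By (A.7), the event $\{V_0^*\le y_{h^*}\}$ contributes at most $2\sigma L\sqrt q$ to $\mathbb E|(V_0-\bar V_0)Z_{j-1,0}|$.

On the event $\{y_{h+1}<V_0^*\le y_h\}$, where $l\le h<h^*$, write $Z_{j-1}=Z_{j-1-h}+\sum_{d=1}^hD_{j-d}$. By (A.7), (A.8), and the Cauchy–Schwarz inequality, this event contributes at most
$$2\sigma\sqrt{Ly_h\,\mathbb P(V_0>y_h/8)}+CLB_{j-1-h}+4\cdot2^{-h/2}b_j\sum_{d=1}^hb_{j-d}.\tag{A.10}$$
Since $\sum_hy_h\mathbb P(V_0>y_h/8)\le16qL$, the first terms in (A.10) sum to at most $8\sigma L\sqrt{q(h^*-l)}$. By (A.9), this is at most
$$C\sigma L\sqrt q\,\bigl(\Lambda(K_j/q)+\Lambda(A_{j,\lfloor q/2\rfloor}/L)\bigr).$$
Different pieces have different powers of two $q$. As $A_{j,k}$ is nonincreasing in $k$, these bounds sum over the pieces to at most $C\sigma\gamma_j$. Each $h$ occurs in at most $h+1$ pieces. Therefore
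$$|\mathbb ED_{j,0}Z_{j-1,0}|\le C\sigma\gamma_j+C\sum_{h\ge0}(h+1)\Bigl(2^{-j}B_{j-1-h}+2^{-h/2}b_j\sum_{d=1}^hb_{j-d}\Bigr).$$
Sum over $u\le j\le v$, using $\sum_j2^{-j}B_{j-1-h}\le C2^{-h}(\sigma s+s^2)$ and $\sum_jb_jb_{j-d}\le s^2$. Together with $\|D_{j,0}\|_2\le2b_j$, this yields $\sigma^2\le C(\sigma s+s^2)$. Hence $\sigma\le Cs$. ∎

***Proof of Lemma 1.*** Fix an integer $a\ge40/c$, and let $K_j$ be the least power of two that is at least $a(k_j+j)$. By (A.1), $K_j\le C4^j$.

The function $\psi_j=\phi_j-\phi_{j-1}$ has Lipschitz constant at most $Ce^{k_j}$. It vanishes outside the interval $I=\frac12(S_j\cup S_{j-1})$, whose mass is at most $3\cdot2^{-j}$. We have $I^k\subset S_j\cup S_{j-1}\cup[-4e^{-ck},4e^{-ck}]$. Consequently,
$$\mu(I^k)+e^{-ck/2}\le4\cdot2^{-j}+2M_{\lceil k/a\rceil}\qquad(k\ge aj).$$
Apply Lemma 2 with $K=K_j$ and $\ell=aj$ to the positive and negative parts $\psi_j^\pm$. Put $Y_{j,i}^\pm=\frac16\psi_j^\pm(X_i^{(K_j)})\chi_i$. Then
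$$\sup_n\|\nu_n\psi_j-6\nu_n(Y_j^+-Y_j^-)\|_2\le C2^{-j}.\tag{A.11}$$
Each of the two families $Y^\pm$ satisfies the hypotheses of Lemma 3 with $A_{j,k}=1$ for $k<aj$ and $A_{j,k}=\max\{2^{-j},M_{\lceil k/a\rceil}\}$ otherwise. Monotonicity of $M_k$ gives
$$P_j\le C\Bigl(j+\sum_{k\le k_j}M_k\Bigr),\qquad\gamma_j\le C2^{-j}\Bigl(j+\sum_{k\le k_j}\frac{\Lambda(2^jM_k)}{\sqrt k}\Bigr).$$
By (A.1) and Assumption 1, $\sum_j(\gamma_j+b_j^2)<\infty$.

Let $\bar B_j=\sqrt{K_j}+\sum_{j'\le j}P_{j'}$. Then $\sum_j2^{-j}\bar B_j<\infty$, so $\bar B_j=o(2^j)$. We can therefore choose $v=v_n$ with $4^v/n\to\infty$ and $\sum_{j\le v}\bar B_j^2=o(n)$. The levels above $v$ are negligible, because $\sum_{j>v}\mathbb E|\nu_n\psi_j|\le6\sqrt n\,2^{-v}\to0$.

For $j\le v$ and either sign, let $\bar V_i=\sum_{k<K_j}\mathbb E_{i-1}Y^\pm_{j,i+k}$. Then
$$\sqrt n\,\nu_nY^\pm_j=\sum_{i=1}^nD^\pm_{j,i}+\bar V_1-\bar V_{n+1}.$$
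After division by $\sqrt n$, the boundary terms have total $L^1$ norm at most $2\sqrt{K_v/n}\sum_j\gamma_j\to0$.

Put $t_j=\gamma_j+b_j^2+\bar B_j^2/n$. By Lemma 3, the sum of $n^{-1/2}\sum_iD^\pm_{j,i}$ over any interval of levels $j\le v$ has fourth moment at most $C(\sum t_j)^2$, where $t_j$ is summed over that interval. By Móricz (1976, Theorem 1), such a bound for all intervals implies the same bound, with a larger constant, for the maximum of the partial sums. With (A.11), this gives
$$\limsup_n\mathbb E\sup_{j\ge u}|\nu_n(\phi_j-\phi_u)|\le C2^{-u}+C\Bigl(\sum_{j>u}(\gamma_j+b_j^2)\Bigr)^{1/2}.$$
For each $n$, $\nu_n\phi_j\to\nu_nf_0$ almost surely as $j\to\infty$. The lemma follows. ∎

***Proof of Theorem 2.*** Call a nonnegative sequence $(\alpha_r)$ *small* if $\sum_r\exp(-\epsilon/\alpha_r^2)<\infty$ for all $\epsilon>0$. Small sequences tend to zero and are closed under sums, multiples, and domination. By monotonicity of $M_k$, (2.2) says that $2^{r/2}M_{2^r}$ is small.

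If $(\alpha_r)$ is small, then so is $\tilde\alpha_r=\sum_t2^{-|r-t|/2}\alpha_t$. Indeed, $\tilde\alpha_r\le C\sup_t2^{-|r-t|/4}\alpha_t$. Since $(\alpha_t)$ is bounded,
$$\sum_re^{-\epsilon/\tilde\alpha_r^2}\le\sum_t\sum_r\exp\Bigl(-\frac{\epsilon2^{|r-t|/2}}{C\alpha_t^2}\Bigr)\le C_\epsilon\sum_te^{-\epsilon/(C\alpha_t^2)}<\infty.$$
Define shells $H_r^\pm=\pm[e^{-2^{r+1}},e^{-2^r}]$ for $r\ge1$, and $H_0^\pm=\pm[e^{-2},\infty)$.

*Necessity.* Because $F$ is continuous, $|\nu_nf_0|$ is at most $\lceil\delta^{-2}\rceil+1$ times the supremum in (2.1). If Assumption 1(ii) fails, the series in Theorem 1(b) therefore violates (2.1).

If (2.2) fails, the smoothing property shows that $2^{r/2}\mu(H_r)$ is not small for one choice $H_r=H_r^+$ or $H_r=H_r^-$. For $r\ge1$, split $H_r$ into two intervals of equal mass. Let $g_r$ equal $1$ on the first, $-1$ on the second, and $0$ elsewhere. Take independent standard normal variables $\zeta_{i,r}$ and define
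$$s_{i,r}=\operatorname{sign}\sum_{0\le k<2^r}\zeta_{i-k,r},\qquad d\mu_i=\Bigl(1+\sum_rs_{i,r}g_r\Bigr)d\mu.$$
Proposition 1 applies. Almost surely, $g_r(X_i)=s_{i,r}1\{X_i\in H_r\}$, and the indicator depends only on $\omega_i$. These sequences are finitely dependent, and sequences with different $r$ are uncorrelated. Thus any finitely many $\nu_ng_r$ converge jointly to independent centered normal variables $G_r$, with
$$\operatorname{Var}G_r\ge\mu(H_r)^2\sum_{|k|<2^r}\frac2\pi\arcsin(1-|k|2^{-r})\ge2^r\mu(H_r)^2/C.$$
Hence $\sum_r\mathbb P(|G_r|>\eta)=\infty$ for some $\eta>0$. For every $r_0$ there is then an $r_1$ with $\mathbb P(\max_{r_0\le r\le r_1}|G_r|>\eta)>1/2$. Each $g_r$ is almost everywhere the difference of two increments $f_\theta-f_{\theta'}$, whose $\rho$-norms tend to zero as $r\to\infty$. So (2.1) fails.

*Sufficiency.* By (2.2), $\sqrt kM_k\to0$. Assumption 1(ii) then implies Assumption 1(i), so Lemma 1 applies. Fix an integer $a\ge40\tau/c$. The density bound and (A.5) give
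$$\mathbb E|f_\theta(X_0)-f_\theta(X_0^{(k)})|\le Ce^{\tau2^{r+1}}e^{-ck}\qquad(\theta\in H_r^\pm).\tag{A.12}$$
(The bound is trivial if $e^{-ck}>|\theta|/2$.)

*Step 1: fine grids.* Bisect each shell repeatedly, so that at level $l$ it has $2^l$ cells of equal mass. Let $N=\lceil\log_2n\rceil$. By monotonicity, $\nu_nf_\theta$ lies within $n^{-1/2}$ of the range of its values at the endpoints of the level-$N$ cell containing $\theta$. It suffices to consider these endpoints.

Let $\Delta_{r,l}$ be the maximum of $|\nu_n1_I|$ over the level-$l$ cells $I$ of $H_r^\pm$, where $4r<l\le N$. Apply Lemma 2 with $\ell=K=a(2^r+l)\le C2^{l/4}$. By (A.12), the $L^2$ errors sum over the cells to at most $C2^{-l}$. Split the approximating sums into $K$ sums of independent indicators, each indicator having mean at most $2^{-l}$. Bernstein's inequality and a union bound give
$$\mathbb E\Delta_{r,l}\le C\bigl(2^{-l}+\sqrt{Kl2^{-l}}+Kl/\sqrt n\bigr)\le Cl2^{-l/4}.\tag{A.13}$$
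Passing from a level-$N$ grid point to the preceding level-$l_0$ grid point changes $\nu_nf_\theta$ by at most $\sum_{l_0<l\le N}\Delta_{r,l}$. For fixed $r$, the expectation of this sum tends to zero uniformly in $n$ as $l_0\to\infty$. For $l_0=4r$ and $r\ge1$, it is at most $Cr2^{-r}$. If $4r\ge N$, no change is needed.

*Step 2: coarse grids.* Let $r\ge1$ and $2^r\le n$. Let $j_r$ be the largest $j\le r$ with $2^{-j}\ge M_{2^r}$. Then $k_{j_r}<2^r$, $2^{-j_r}\le2M_{2^r}+2^{-r}$, and $j_r\to\infty$ as $r\to\infty$.

For $\theta\in H_r^\pm$, the function $f_\theta-\phi_{j_r}$ vanishes outside $I=[-e^{-2^r},e^{-2^r}]\cup\frac12S_{j_r}$. Apply Lemma 2 with $K=a2^r$ and $\ell=ar$. By (A.12), the $L^2$ errors sum over the level-$4r$ grid points to at most $C2^{-r}$. Since $\phi_{j_r}$ is an average of functions $f_\theta$, the approximating processes are bounded in absolute value by $2\Gamma_r$, where
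$$\Gamma_r=\sup_{\theta\in\mathbb R}\bigl|\nu_n\bigl(f_\theta(X^{(K)})\chi\bigr)\bigr|.$$

For $k\ge ar$, we have $\mu(I^k)\le2^{-j_r}+2M_{\lceil k/a\rceil}+2M_{2^r-1}$. Hence
$$\sum_{0\le k<K}\mathbb E_0\chi_k\le C2^{r/2}\bar\alpha_r,\qquad\text{where }\bar\alpha_r=2^{-r/2}\Bigl(r+\sum_{k\le2^r}M_k\Bigr).$$
The sequence $(\bar\alpha_r)$ is small by the smoothing property.

Cut $\{1,\dots,n\}$ into blocks of length $K$, the last possibly shorter. Treat odd and even blocks separately, so that the blocks are independent. For block $b$, put $N_b=\sum_{i\in b}\chi_i$ and $W_b(\theta)=\sum_{i\in b}f_\theta(X_i^{(K)})\chi_i$. Ordering the indices and conditioning successively gives $\mathbb EN_b^d\le d!\,(C2^{r/2}\bar\alpha_r)^d$ for $d=2,4$. There are at most $2n2^{-r}$ blocks. By Chebyshev's inequality,
$$\sum_b\mathbb EN_b^2\le Cn\bar\alpha_r^2,\qquad\mathbb P\Bigl(\sum_bN_b^2>2Cn\bar\alpha_r^2\Bigr)\le C2^r/n.\tag{A.14}$$

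Each $W_b$ is nondecreasing with values in $[0,N_b]$, so the usual argument for monotone processes applies (Pollard, 1990). Put $G=\sum_bN_bW_b$. Then $\sum_b(W_b(\theta)-W_b(\theta'))^2\le|G(\theta)-G(\theta')|$. The vectors $(W_b(\theta))_b$ are therefore covered by $1+x^{-2}$ Euclidean balls of radius $x(\sum_bN_b^2)^{1/2}$. For independent random signs $e_b$, Dudley's entropy bound gives, conditionally on the innovations,
$$\mathbb P\Bigl(\sup_\theta\Bigl|\sum_be_bW_b(\theta)\Bigr|>x\Bigr)\le C\exp\Bigl(-\frac{x^2}{C\sum_bN_b^2}\Bigr).$$
The symmetrization inequality (Pollard, 1984, Section II.3) states that
$$\mathbb P\Bigl(\sup_\theta\Bigl|\sum_b(W_b-\mathbb EW_b)(\theta)\Bigr|>x\Bigr)\le4\,\mathbb P\Bigl(\sup_\theta\Bigl|\sum_be_bW_b(\theta)\Bigr|>x/4\Bigr)$$
when $\operatorname{Var}\sum_bW_b(\theta)\le x^2/8$ for all $\theta$. Since $\bar\alpha_r\to0$, (A.14) now gives, for each $\eta>0$ and all sufficiently large $r$,
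$$\mathbb P(\Gamma_r>\eta)\le C\exp\bigl(-\eta^2/(C\bar\alpha_r^2)\bigr)+C2^r/n.\tag{A.15}$$

*Step 3: conclusion.* Because $\sqrt kM_k\to0$, we can choose $r_n$ with $2^{r_n}=o(n)$ and $\sqrt nM_{2^{r_n}}\to0$. The supremum of $|\nu_n(f_\theta-f_0)|$ over $|\theta|\le e^{-2^{r_n}}$ has mean at most $4\sqrt nM_{2^{r_n}}\to0$.

In the shells $r_0\le r<r_n$, pass from $f_\theta$ to the level-$4r$ grid by Step 1, from there to $\phi_{j_r}$ by Step 2, and from $\phi_{j_r}$ to $f_0$ by Lemma 1. Summing the errors and (A.15) over $r$ gives
$$\lim_{r_0\to\infty}\limsup_n\mathbb P\Bigl(\sup_{|\theta|\le e^{-2^{r_0}}}|\nu_n(f_\theta-f_0)|>\eta\Bigr)=0.$$
Step 1 with large $l_0$ handles the finitely many remaining shells. Thus, for any $\eta,\epsilon>0$, finitely many adjacent closed intervals cover $\mathbb R$ so that, for large $n$, the oscillation of $\nu_nf_\theta$ is at most $\eta$ on all of them with probability at least $1-\epsilon$. The process is almost surely constant on those of mass zero. Taking $\delta^2$ below the smallest positive mass of these intervals proves (2.1). ∎

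***Proof of Proposition 1.*** Take $\varepsilon_i=(\zeta_i,\omega_i)$. Given $(\zeta_t)$, the variable $X_i$ has law $\mu_i$, so its marginal is $\mu$. The variables $X_n$ and $X_n'$ are $\omega_n$-quantiles of two probability measures that agree outside $[-e^{-n},e^{-n}]$. Their distribution functions agree on $(-\infty,-e^{-n})$ and on $[e^{-n},\infty)$. Hence either $X_n=X_n'$, or both lie in $[-e^{-n},e^{-n}]$. ∎
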